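# Identification From Interventional Distributions Recorded on Uncalibrated Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that identify a causal effect from several studies assume that a variable shared by two studies is recorded on the same scale in both. We drop this assumption for the ancestral marginal inputs of Lee and Shpitser (2020), and let each measuring instrument add an unknown offset. We give an identification algorithm that is sound and complete for nonparametric hidden variable models with bounded confounding and variables of unrestricted dimension. Where existing algorithms choose one study for each district, ours looks for an integer combination of studies. When each study uses its own instruments for the uncalibrated variables, the test takes polynomial time and is complete even for scalar variables. Integrality is essential: an observational study and three single-treatment trials can identify a joint effect that the same study and the three two-treatment trials cannot.

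## 1 Introduction

Causal effects are defined through counterfactual distributions $p(Y(a))$, and identification theory determines when the available data fix them. For one observational distribution there is a complete theory (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). It was extended to collections of experiments by Bareinboim and Pearl (2012), Lee et al. (2019) and Kivva et al. (2022).

Lee and Shpitser (2020) allowed each experiment to record only an ancestral set of variables. Their algorithm aID writes the target in terms of district kernels, and reads each kernel from any one study in which the district is intrinsic. Other work treats more general marginals, conditionals and selection (Lee and Bareinboim, 2020; Tikka et al., 2021; Lee et al., 2024; Kivva et al., 2026).

These methods multiply kernels from different studies and sum over the shared variables. This presumes that a recorded value has the same meaning in every study. Separate laboratories often use instruments with different zero points, or different units, which are different zero points on the log scale. We ask which effects remain identified when these offsets are unknown. Matching distributions across studies is not an automatic remedy. A variable may be higher in one study because of its instrument, or because that study randomized a confounded treatment.

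In this paper we answer the question with an algorithm, oID, which reduces identification to a system of linear equations over the integers (Theorem 1). For study-specific instruments the system can be read directly from the graph. In a class of problems that includes our examples, the same test is exact for arbitrary increasing changes of scale (Theorem 2).

Unknown scales are familiar from batch correction (Johnson et al., 2007), test equating (Kolen and Brennan, 2014) and nonlinear difference-in-differences (Athey and Imbens, 2006). We borrow from this work the idea of equating scales through a distribution that must be shared. Kuroki and Pearl (2014) treat noisy measurements in particular graphs. We know of no earlier complete criterion for uncalibrated inputs.

### 1.1 Motivating Example

Suppose treatments $X_1,\dots,X_m$ affect an outcome $Y$ through biomarkers $W_1,\dots,W_m$, and each treatment is confounded with its biomarker:

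$$X_j\to W_j\to Y,\qquad X_j\leftrightarrow W_j\qquad (j=1,\dots,m).$$

We want $p(Y(x_1,\dots,x_m))$. Study $i$ randomizes the treatments with indices in a set $J_i$ and records everything else. With common scales, aID succeeds as soon as each treatment is randomized somewhere.

Now let each study measure the biomarkers with its own offsets. If we discard the biomarkers, aID fails unless one study randomizes every treatment. If we keep them, our results show that the target is identified exactly when

$$(1,\dots,1)=\sum_i\lambda_i\mathbf 1_{J_i}\quad\text{for some integers }\lambda_i\text{ with }\sum_i\lambda_i=1. \tag{1}$$

All four designs below suffice with common scales. The set $\emptyset$ is an observational study.

| $m$ | Sets $J_i$ | Rational solution of (1) | Identified with offsets |
|---|---|---|---|
| 2 | $\{1\},\{2\}$ | none | no |
| 2 | $\emptyset,\{1\},\{2\}$ | $(-1,1,1)$ | yes |
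| 3 | $\emptyset,\{1\},\{2\},\{3\}$ | $(-2,1,1,1)$ | yes |
| 3 | $\emptyset,\{1,2\},\{1,3\},\{2,3\}$ | $(-\frac12,\frac12,\frac12,\frac12)$ | no |

Thus a study that aID would never need can be indispensable, and randomizing more treatments per trial can lose identification.

Section 2 sets up the problem. Section 3 gives the algorithm, Section 4 its completeness, and Section 5 concludes. Proofs are in the Appendix.

## 2 Graphs, Kernels and Scales

Let $\mathcal G$ be an acyclic directed mixed graph on $V$. For $S\subseteq V$, write $\mathcal G_S$ for the induced subgraph, $\mathcal D(S)$ for its districts, and $\mathrm{fa}(S)=S\cup\mathrm{pa}(S)$. A set is *connected* if it has one district. A vertex of $S$ is *childless in $S$* if it has no child in $S$.

A *model* is a hidden variable causal DAG model with latent projection $\mathcal G$, in which each observed variable has a positive density given its parents. The state spaces $\mathfrak X_v$ are given. Each is countable or Euclidean and has at least two points. For continuous variables, sums denote integrals and identities hold almost everywhere.

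Let $q_S(x)$ be the density of $S$ at $x_S$ when $V\setminus S$ is set to $x_{V\setminus S}$. It depends only on $x_{\mathrm{fa}(S)}$ and satisfies (Tian and Pearl, 2002)

$$q_S=\prod_{C\in\mathcal D(S)}q_C,\qquad \sum_{x_v}q_S=q_{S\setminus v}\quad\text{if $v$ is childless in }S. \tag{2}$$

Fix disjoint sets $A$ and $Y$. Let $Y^*$ be the set of ancestors of $Y$ in $\mathcal G_{V\setminus A}$, and put $\mathcal D^*=\mathcal D(Y^*)$. Then $\mathrm{fa}(Y^*)\subseteq Y^*\cup A$, and the density of $Y(x_A)$ at $x_Y$ is

$$f(x)=\sum_{x_{Y^*\setminus Y}}\ \prod_{D\in\mathcal D^*}q_D(x).$$

We require models to have *bounded confounding*: for some finite $\Gamma$,

$$\Gamma^{-1}q_v\le q_S/q_{S\setminus v}\le\Gamma q_v\quad\text{whenever $v$ is childless in }S. \tag{3}$$

The constant may vary with the model and need not be known. Condition (3) is automatic on finite state spaces. It resembles the sensitivity model of Tan (2006) with an unspecified bound.

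### 2.1 Intrinsic Sets and Closures

A connected set $C$ is *intrinsic in $S$* if it can be reached from $S$ by repeatedly passing to a district or deleting a childless vertex. Then $q_C=\phi_{S\setminus C}(q_S)$, where $\phi$ is the fixing operator of the nested Markov factorization (Richardson et al., 2023). This operator is built from sums, products and quotients, so it commutes with translations.

For connected $C\subseteq S$, the *closure* $\langle C\rangle_S$ is the largest connected $F$ with $C\subseteq F\subseteq S$ whose vertices are all ancestors of $C$ in $\mathcal G_F$. It is the reachable closure of Shpitser et al. (2018). We use three facts.

- **(C1)** $\langle C\rangle_S$ is unchanged if we replace $S$ by the district containing $C$, or delete a childless vertex outside $C$.
- **(C2)** $\langle C\rangle_S$ is intrinsic in $S$, and it equals $C$ exactly when $C$ is intrinsic in $S$.
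- **(C3)** If $C$ is intrinsic in $S$ and $v\in C$, then $\langle v\rangle_S=\langle v\rangle_C$.

The first holds because neither step removes a vertex of the closure. When neither step shrinks $S$, the set $S$ is itself the closure, which is therefore intrinsic. The remaining claims follow by applying (C1) along the steps from $S$ to $C$. Note also that $v$ is childless in $\langle v\rangle_S$.

### 2.2 Uncalibrated Inputs

Study $i\in\{1,\dots,k\}$ sets $B_i$ to each of its values and records a disjoint set $S_i$. As in aID, $S_i$ is ancestral after the intervention: $\mathrm{pa}(S_i)\subseteq S_i\cup B_i$. Hence $p(S_i(b_i))=q_{S_i}$. Write $\langle v\rangle_i=\langle v\rangle_{S_i}$, and let $I_C$ be the set of studies $i$ such that $C$ is intrinsic in $S_i$.

A set $U\subseteq V$ of variables is *uncalibrated*. Each $v\in U$ takes values in $\mathbb Z^{d_v}$ or $\mathbb R^{d_v}$ and has a finite set $L_v$ of *scales*. Scale $\ell$ adds an unknown offset $\tau_v(\ell)\in\mathfrak X_v$ to the true value. Every other variable has a single scale and is never shifted.

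Study $i$ records or sets $v$ on a known scale $\ell_i(v)$, and the target is requested on scales $\ell_0(v)$. Scales of unused variables are assigned arbitrarily. With $\tau_i=(\tau_v(\ell_i(v)))_{v}$, the inputs and the target are

$$p_i(x)=q_{S_i}(x-\tau_i),\qquad p_0(x)=f(x-\tau_0).$$

The target is *identified* if any two models with offsets that give the same $p_1,\dots,p_k$ give the same $p_0$.

## 3 Algorithms for Identification from Uncalibrated Inputs

### 3.1 oID: Identification with Unknown Offsets

Given weights $\lambda\in\mathbb Q^k$ on the studies, let $\lambda[v]\in\mathbb Q^{L_v}$ list the total weight on each scale of $v$. Let $\lambda(v,C)$ be the total weight of the studies with $v\in S_i$ and $\langle v\rangle_i=C$.

**Definition 1.** Define subspaces $N_v\subseteq\mathbb Q^{L_v}$ in topological order. Call $\lambda$ *$v$-balanced* if

1. $\lambda_i=0$ whenever $v\notin S_i$;
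2. $\lambda(v,C)=0$ for every $C$;
3. $\lambda[u]\in N_u$ for every parent $u$ of $v$.

Put $N_v=\{\lambda[v]:\lambda\text{ is $v$-balanced}\}$.

For example, suppose two studies give $v$ the same closure and use the same scales for its parents. Their difference is $v$-balanced. The next lemma shows that they then equate their scales for $v$.

**Definition 2.** Candidate offsets $\hat\tau$ are an *alignment* if the corrected inputs $\hat p_i(x)=p_i(x+\hat\tau_i)$ agree on shared intrinsic kernels:

$$\phi_{S_i\setminus C}(\hat p_i)=\phi_{S_j\setminus C}(\hat p_j)\quad\text{for all $C$ and all }i,j\in I_C.$$

The true offsets are an alignment, but there may be others. For $r\in\mathbb Q^{L_v}$ write $r\cdot\tau_v=\sum_\ell r_\ell\tau_v(\ell)$.

**Lemma 1.** Every alignment satisfies $r\cdot\hat\tau_v=r\cdot\tau_v$ for all $v$ and all $r\in N_v$.

Call $\lambda$ *admissible for $D$* if it is an integer vector, is supported on $I_D$, and sums to one.

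**Definition 3.** The *oID test* passes if there are admissible weights $\lambda^D$, one vector for each $D\in\mathcal D^*$, such that

$$\begin{aligned}
\lambda^D[v]-\lambda^{D'}[v]&\in N_v &&\text{for all }v\in\mathrm{fa}(D)\cap\mathrm{fa}(D'),\\
\lambda^D[v]-\mathbf 1_{\ell_0(v)}&\in N_v &&\text{for all }v\in\mathrm{fa}(D)\cap(A\cup Y).
\end{aligned} \tag{4}$$

The spaces $N_v$ are computed by linear algebra, after which (4) is a linear system over the integers. The test is therefore decidable from the graph and the study designs. If it passes, oID takes any alignment and runs aID on the corrected inputs.

**Lemma 2.** If the oID test passes, the target is identified. For every alignment $\hat\tau$ and every choice of $i_D\in I_D$,

$$p_0(x+\hat\tau_0)=\sum_{x_{Y^*\setminus Y}}\ \prod_{D\in\mathcal D^*}\phi_{S_{i_D}\setminus D}(\hat p_{i_D})(x). \tag{5}$$

### 3.2 Identification with Private Scales

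Say that the scales are *private* if $U$ is disjoint from $A$, $Y$ and all the $B_i$, and each study has its own scale for each $v\in U$. The test then splits over districts. Let $U_D$ be the set of ancestors of $U\cap\mathrm{fa}(D)$ in $\mathcal G_U$.

**Definition 4.** The *closure test* passes if each $D\in\mathcal D^*$ has an admissible $\lambda$ with

$$\lambda(v,C)=\mathbf 1\{C=\langle v\rangle_{Y^*}\}\quad\text{for all }v\in U_D\text{ and all }C. \tag{6}$$

In words, the closures in the target must be an integer affine combination of the closures in the studies that supply $D$.

**Lemma 3.** With private scales, if the closure test passes then so does the oID test.

In Section 1.1, condition (6) becomes (1). For the second design in the table, formula (5) reads

$$p(Y(x_1,x_2)=y)=\sum_{w_1,w_2}p_{\rm obs}(y\mid w_1,w_2)\,p_1(w_1+\delta_1\mid x_1)\,p_2(w_2+\delta_2\mid x_2).$$

Appendix C explains how the shifts $\delta_j$ are obtained.

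### 3.3 Identification with Increasing Changes of Scale

Suppose instead that study $i$ records each real variable $v\in U$ through its own unknown increasing diffeomorphism $h_{i,v}$ of $\mathbb R$. Call a design with private scales *simple* if, for each $v\in U$, the closures $\langle v\rangle_i$ take at most two values and satisfy $\mathrm{fa}(\langle v\rangle_i)\cap U=\{v\}$. The designs of Section 1.1 are simple.

**Lemma 4.** If a simple design passes the closure test, the target is identified under unknown increasing changes of scale.

## 4 Completeness

When a test fails, we must produce two models whose difference is concealed by offsets. Our plan is to shift each variable by an amount that depends on its closure. We prescribe the kernels first and find the hidden variables afterwards.

The second step adapts an idea of Evans (2018). For one distribution on finite state spaces, he showed that the hidden variable and nested Markov models have the same dimension, by perturbing the uniform distribution along connected sets. We need to match all interventional kernels exactly, on unbounded state spaces.

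Let $\eta\downarrow0$ be a parameter. For each $v$, let $g_v(x_v\mid x_{\mathrm{pa}(v)})$ be a positive conditional density, which may depend on $\eta$. Let $E_v$ integrate $x_v$ against $g_v$, and assume that some function $\sigma_v(x_v)\in\{\pm1\}$ has $E_v\sigma_v=0$.

An *$S$-product* is a function $\prod_{v\in S}f_v(x_{\mathrm{fa}(v)})$ whose factors are bounded uniformly in $x$ and $\eta$. A function is *$S$-small* if it is a linear combination of a fixed number of $S$-products, with coefficients tending to zero.

**Lemma 5.** Let $(R_S)_{S\subseteq V}$ be functions with $R_\emptyset=1$ such that

- **(R1)** $R_S=\prod_{C\in\mathcal D(S)}R_C$;
- **(R2)** $E_vR_S=R_{S\setminus v}$ whenever $v$ is childless in $S$;
- **(R3)** $R_S-1$ is $S$-small.

For all small $\eta$, some model with bounded confounding has $q_S=R_S\prod_{v\in S}g_v$ for every $S$.

The following object takes the place of the thickets used for calibrated inputs.

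**Definition 5.** A *drift* specifies, for each $v\in U$, vectors $t_v(\ell),s_v(C)\in\mathbb Z^{d_v}$ and a linear map

$$e_v(n)=n_v-\sum_{u\in\mathrm{pa}(v)\cap U}K_{vu}n_u$$

with integer matrices $K_{vu}$. Writing $t_i=(t_v(\ell_i(v)))_{v\in U}$, we require

$$e_v(t_i)=s_v(\langle v\rangle_i)\quad\text{whenever }v\in S_i\cap U. \tag{7}$$

The drift is a *witness* if there are no integer vector $n=(n_v)_{v\in U}$ and admissible weights $\lambda^D$ with

$$n=t_0\text{ on }A\cup Y,\qquad n=\sum_i\lambda^D_it_i\text{ on }\mathrm{fa}(D)\quad\text{for all }D\in\mathcal D^*. \tag{8}$$

**Lemma 6.** If a witness exists, the target is not identified.

**Lemma 7.** If the oID test fails and $d_v\ge|L_v|-1$ for every $v\in U$, a witness exists.

**Lemma 8.** If the scales are private and the closure test fails, a witness exists for all dimensions $d_v\ge1$.

Lemmas 2, 6 and 7 give our first main result.

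**Theorem 1.** oID is sound for all state spaces, and is complete whenever $d_v\ge|L_v|-1$ for all $v\in U$. In particular, the target is identified for every choice of dimensions if and only if the oID test passes.

For $U=\emptyset$ the test says only that each $I_D$ is nonempty. This case is the completeness theorem for aID, which our proof does not use.

**Theorem 2.** With private scales and any dimensions $d_v\ge1$, the target is identified if and only if the closure test passes. This can be decided in polynomial time. For simple designs, the same test is necessary and sufficient under unknown increasing changes of scale.

## 5 Conclusions

With calibrated inputs, studies that supply the same district are interchangeable for identification. With unknown offsets they are not, and their joint value is described by an integer lattice built from reachable closures. Whenever our test passes, it is valid to shift the studies until their shared kernels agree and then apply aID.

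Several questions remain open. Our soundness proof uses (3), or alternatively additive errors, and we do not know the exact criterion without either. For general patterns of shared scales, we have not settled completeness in low dimensions. Nor do we claim polynomial time there, since the numbers describing $N_v$ may grow along directed paths. Increasing changes of scale are settled only for simple designs.

## Appendix A: Proofs of Soundness

Fix a model, its offsets $\tau$ and an alignment $\hat\tau$, and put $t=\hat\tau-\tau$. Then $\hat p_i(x)=q_{S_i}(x+t_i)$, so

$$\phi_{S_i\setminus C}(\hat p_i)(x)=q_C(x+t_i)\quad\text{for }i\in I_C.$$

Call $\delta$ a *period* of a function $F$ if $F(x+\delta)=F(x)$ identically. Periods form a group, and alignment says that $t_i-t_j$ is a period of $q_C$ for $i,j\in I_C$. This gives the following fact.

**(P)** If $\lambda$ is an integer vector supported on $I_C$ with sum zero, then $\sum_i\lambda_it_i$ is a period of $q_C$.

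**Proof of Lemma 1.** We use induction in topological order. Let $r=\lambda[v]$ with $\lambda$ $v$-balanced. After scaling, $\lambda$ is an integer vector. Put

$$\delta_C=\sum_{i:\langle v\rangle_i=C}\lambda_it_i,\qquad \delta=\sum_C\delta_C.$$

The $u$-coordinate of $\delta$ is $\lambda[u]\cdot t_u$. By induction it vanishes for every parent $u$ of $v$. We must show that the $v$-coordinate $\delta_v=r\cdot t_v$ vanishes too.

By (C2) and (P), $\delta_C$ is a period of $q_C$. Summing out $v$ shows that it is a period of $q_{C\setminus v}$, and hence of $q_C/q_{C\setminus v}$. By (3),

$$q_v(x+j\delta_C)\ge\Gamma^{-2}q_v(x)\quad\text{for all }j\in\mathbb Z. \tag{9}$$

At most $k$ closures occur, so $q_v(x+j\delta)\ge\Gamma^{-2k}q_v(x)$ for all $j$.

The shift $\delta$ does not move the parents of $v$. Fix their values and take a bounded set of positive probability under $q_v$. If $\delta_v\ne0$, infinitely many of its translates by multiples of $\delta_v$ are disjoint. Their probabilities are bounded away from zero, which is impossible. ∎

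*Remark.* This is the only use of (3) for soundness. One may assume instead that $v=m_v(\mathrm{pa}(v))+\epsilon_v$, where the errors have a positive joint density. This covers linear Gaussian models.

To see this, let $\delta$ be a period of $q_C$. It is then a period of each conditional density in a topological factorization of $q_C$. If it preserves the residuals of the earlier vertices, it preserves the next residual, because a probability density has no nonzero period. Thus it is a period of $q_v$ for each $v\in C$, and (9) holds with $\Gamma=1$.

**Proof of Lemma 2.** Put $t^D=\sum_i\lambda^D_it_i$. By (P), $q_D(x+t_{i_D})=q_D(x+t^D)$.

By (4) and Lemma 1, the vectors $t^D$ and $t^{D'}$ agree on $\mathrm{fa}(D)\cap\mathrm{fa}(D')$. Likewise $t^D$ agrees with $t_0$ on $\mathrm{fa}(D)\cap(A\cup Y)$. So there is a single shift $t^*$ equal to $t^D$ on each $\mathrm{fa}(D)$ and to $t_0$ on $A\cup Y$. The right side of (5) is

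$$\sum_{x_{Y^*\setminus Y}}\prod_Dq_D(x+t^*)=f(x+t_0)=p_0(x+\hat\tau_0).$$

The set of alignments is nonempty and depends only on the inputs. Hence $p_0$ is identified. ∎

**Proof of Lemma 3.** Let $v\in U$, and let $\lambda$ be supported on studies recording $v$. Suppose $\lambda(u,C)=0$ for all $C$ and all ancestors $u$ of $v$ in $\mathcal G_U$, including $v$. We claim that $\lambda$ is $v$-balanced.

A parent $u\in U$ is never set, so every study that records $v$ records $u$. By induction $\lambda$ is $u$-balanced, and $\lambda[u]\in N_u$. For a parent $u\notin U$, we have $\lambda[u]=0$ because the weights sum to zero. This proves the claim.

Now let the $\lambda^D$ solve (6). If $v\in U\cap\mathrm{fa}(D)\cap\mathrm{fa}(D')$, its ancestors in $\mathcal G_U$ lie in $U_D\cap U_{D'}$. The claim therefore applies to $\lambda^D-\lambda^{D'}$. All other conditions in (4) concern variables with a single scale, and hold automatically. ∎

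**Proof of Lemma 4.** A coordinatewise change of variables $h$ acts on a kernel $q_C$ by substituting $h^{-1}(x)$ and multiplying by the Jacobian of $h^{-1}$ on $C$. This action commutes with fixing. Two explanations $(q,h)$ and $(q',h')$ of the same inputs therefore satisfy

$$q'_C=\kappa_i\cdot q_C\quad(i\in I_C),\qquad\text{where }\kappa_{i,v}=(h'_{i,v})^{-1}\circ h_{i,v}.$$

Suppose $v\in U$ and $\langle v\rangle_i=\langle v\rangle_j=C$. Then $\kappa_j^{-1}\kappa_i$ preserves $q_C$, and $v$ is the only variable of $\mathrm{fa}(C)$ that it can move. An increasing map that preserves a positive probability density on $\mathbb R$ is the identity. Hence $\kappa_{i,v}=\kappa_{j,v}$.

For $v\in U\cap Y^*$, condition (6) shows that $\langle v\rangle_{Y^*}$ occurs as a closure in some study. Put $\beta_{i,v}=0$ if study $i$ has this closure, and $\beta_{i,v}=1$ if it has the other one. We can then write $\kappa_{i,v}=\kappa_v\circ\mu_v^{\beta_{i,v}}$ for suitable maps $\kappa_v,\mu_v$.

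The maps $\mu_v$ act on different coordinates, so they commute. For $D\in\mathcal D^*$, the integer vectors $\beta$ on $U\cap\mathrm{fa}(D)$ with

$$(\kappa_v\circ\mu_v^{\beta_v})_v\cdot q_D=q'_D$$

thus form a coset of a subgroup. This coset contains $\beta_i$ for every $i\in I_D$. It therefore contains $\sum_i\lambda_i\beta_i$, which is zero by (6).

So $q'_D=\kappa\cdot q_D$ for every $D$, with the same $\kappa$. Since $\kappa$ does not move $A\cup Y$, the two targets agree. ∎

## Appendix B: Proofs of Completeness

We use a standard fact (Schrijver, 1986, Corollary 4.1a). If an integer system $Bz=c$ has no integer solution, some rational row vector $\alpha$ makes $\alpha B$ integral and $\alpha c$ non-integral. It follows that the system has no solution modulo a common denominator of $\alpha$.

**Proof of Lemma 5.** Give each bidirected edge a hidden parent consisting of finitely many independent uniform signs $\xi$. The conditional density of $v$ will be $g_vh_v$.

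Here $h_v$ is $1$ plus a fixed number of terms. Each term is the product of a coefficient tending to zero, some signs on edges at $v$, and a uniformly bounded function $f(x_{\mathrm{fa}(v)})$ with $E_vf=0$. For small $\eta$, the function $g_vh_v$ is a positive density. By the g-formula, the resulting model has

$$q_S=R^h_S\prod_{v\in S}g_v,\qquad R^h_S=\mathbb E_\xi\prod_{v\in S}h_v.$$

The family $R^h$ satisfies (R1) and (R2) by (2), and (R3) by expanding the product.

Start with every $h_v=1$, and process the connected sets in order of size. When we reach $C$, assume that $R^h$ and $R$ agree on all earlier connected sets. By (R1) they agree on all proper subsets of $C$. Hence $\Delta=R_C-R^h_C$ is $C$-small, and $E_v\Delta=0$ for every $v$ childless in $C$.

*Step 1: centering.* We rewrite $\Delta$ as

$$\Delta=\sum_j\varepsilon_j\prod_{v\in C}f_{j,v},\qquad 0\le\varepsilon_j\to0,\qquad E_vf_{j,v}=0. \tag{10}$$

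If $v$ is childless in $C$, then $x_v$ occurs only in the factor $f_v$ of each product. Applying $1-E_v$ centers that factor and leaves $\Delta$ unchanged.

Otherwise choose a child $v'\in C$ of $v$, and write

$$f_v=(f_v-E_vf_v)+(\sigma_vE_vf_v)\,\sigma_v.$$

Split the product accordingly, and move the final $\sigma_v$ into the factor $f_{v'}$. Both new factors at $v$ are centered. Multiplying $f_{v'}$ by a function of its parent does not undo any centering at $v'$. Treating each vertex once, and absorbing the sign of each coefficient into a factor, gives (10).

*Step 2: adding the terms.* Fix a bidirected spanning tree of $C$. For each $j$ in turn, put a fresh sign $\xi_{uv}$ on every tree edge. For every $v\in C$, add to $h_v$ the term

$$\varepsilon_j^{1/|C|}f_{j,v}\prod_{u:\,uv\text{ in the tree}}\xi_{uv}.$$

Expand $\prod_{v\in S}h_v$ according to the set $T\subseteq S\cap C$ of vertices that take the new term. The average over the fresh signs vanishes if a tree edge has exactly one end in $T$. Only $T=\emptyset$ and $T=C$ can survive.

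Thus $R^h_S$ is unchanged unless $C\subseteq S$, while $R^h_C$ increases by the $j$th term of (10). After all $j$ we have $R^h_C=R_C$, and no earlier set has been disturbed.

After finitely many steps, (R1) gives $R^h=R$. Each $R_S$ tends to $1$ uniformly, so (3) holds for small $\eta$. ∎

**Proof of Lemma 6.** Choose $M$ such that the integer system consisting of (8) and the equations $\sum_i\lambda_i^D=1$ has no solution modulo $M$.

For $D\in\mathcal D^*$, let $T_D$ be the set of residues modulo $M$ of the vectors $\sum_i\lambda_it_i$, restricted to $U\cap\mathrm{fa}(D)$, with $\lambda$ admissible for $D$. If $I_D\neq\emptyset$, there is a subgroup $H_D$ with $T_D=t_i+H_D$ for all $i\in I_D$. Otherwise $T_D$ is empty, and we put $H_D=\{0\}$. We write $n\in T_D$ or $n\in H_D$ when the corresponding residue of $n$ belongs to that set.

*Base densities.* For $v\in U$, write $x_v=2n_v+\rho_v$, with $n_v$ integral and $\rho_v\in[0,2)^{d_v}\cap\mathfrak X_v$. Let $\sigma_v=1$ if the first coordinate of $\rho_v$ is below $1$, and $\sigma_v=-1$ otherwise.

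Under $g_v$, let $\rho_v$ be uniform, and independently let $e_v(n)$ have mass function $\pi_v(e)\propto\exp(-\eta\|e\|_1)$. For $v\notin U$, take a positive density $g_v(x_v)$ and a sign function $\sigma_v$ of mean zero.

*Signs.* We carry a signal to $Y$ by parities along a forest, as in the hedge construction of Shpitser and Pearl (2006). For each $u\in Y^*\setminus Y$ choose a child $c(u)\in Y^*$. Put

$$\gamma_v=\sigma_v\prod_{u:\,c(u)=v}\sigma_u,\qquad\gamma_D=\prod_{v\in D}\gamma_v.$$

The map from $(\sigma_v)_{v\in Y^*}$ to $(\gamma_v)_{v\in Y^*}$ is triangular, hence bijective. Under the base densities the $\gamma_v$ are therefore independent uniform signs, independent of $n$. Also

$$\prod_{D\in\mathcal D^*}\gamma_D=\sigma_Y:=\prod_{v\in Y}\sigma_v.$$

*The two models.* With $D$ ranging over the members of $\mathcal D^*$ that are intrinsic in $S$, define

$$\begin{aligned}
R_S&=\prod_D\bigl(1+\eta\,\mathbf 1\{n\in H_D\}\gamma_D\bigr),\\
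R'_S&=\prod_D\bigl(1+\eta\,\mathbf 1\{n\in T_D\}\gamma_D\bigr)\prod_{v\in S\cap U}\frac{\pi_v\bigl(e_v(n)-s_v(\langle v\rangle_S)\bigr)}{\pi_v(e_v(n))}.
\end{aligned}$$

We check the hypotheses of Lemma 5. Property (R1) follows from (C1) and (C2).

For (R2), let $v$ be childless in $S$. Then $x_v$ can occur only in its own ratio and in the factor of the $D$ containing $v$. In that factor, $\gamma_D$ contains $\sigma_v$ exactly once. Averaging over $\sigma_v$ replaces the factor by $1$, and the ratio then averages to $1$. By (C1) and (C2), the remaining factors are exactly those for $S\setminus v$.

For (R3), the ratio at $v$ is a function of $x_{\mathrm{fa}(v)}$ equal to $1+O(\eta)$ uniformly. Each indicator depends on finitely many residues. It is thus a finite sum of products of functions of single variables in $\mathrm{fa}(D)$, and each such product times $\gamma_D$ is a $D$-product. Expanding gives (R3).

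Lemma 5 now gives models $\mathcal M$ and $\mathcal M'$, with kernels $q$ and $q'$. Give them offsets $0$ and $-2t$, respectively.

*The inputs agree.* Replacing $x$ by $x+2t_i$ adds $t_i$ to $n$ and changes no $\rho_v$ or $\sigma_v$. By (7), it adds $s_v(\langle v\rangle_i)$ to $e_v(n)$ for each $v\in S_i\cap U$. For $i\in I_D$, we have $n+t_i\in T_D$ exactly when $n\in H_D$. Hence $q'_{S_i}(x+2t_i)=q_{S_i}(x)$.

*The targets differ.* Take any treatment value with $n_A=0$, and integrate $\sigma_Y\mathbf 1\{n_Y=0\}$ against each target. Every $D\in\mathcal D^*$ is intrinsic in $Y^*$. After averaging over signs, only the term containing all the $\gamma_D$ survives.

In $\mathcal M$, the result is $\eta^{|\mathcal D^*|}$ times the base probability that $n_Y=0$ and $n\in H_D$ for all $D$. This is positive, since $n=0$ qualifies.

In $\mathcal M'$, undo the shift $2t_0$. The surviving term requires $n=t_0$ on $A\cup Y$ and $n\in T_D$ for all $D$. This is impossible by the choice of $M$, so the result is zero. ∎

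*Remark.* With private scales, the failure also affects treatment contrasts. If $a\in A$ has a child $v\in Y^*$, multiply $\gamma_v$ by $\sigma_a$. The mean of $\sigma_Y$ then depends on treatment in $\mathcal M$, and is zero under every treatment in $\mathcal M'$.

**Proof of Lemma 7.** Let $Z_v\subseteq\mathbb Q^{L_v}$ be the space of vectors with sum zero. It contains $N_v$. For $v\in U$ its dimension is at most $d_v$, so we can choose rational vectors $t_v(\ell)$ such that

$$r\cdot t_v=0\iff r\in N_v\qquad\text{for }r\in Z_v. \tag{11}$$

For $v\notin U$ we have $Z_v=0$.

Process $v\in U$ in topological order. On weights supported on studies recording $v$, consider the linear map

$$\lambda\longmapsto\Bigl((\lambda(v,C))_C,\ (\lambda[u]\cdot t_u)_{u\in\mathrm{pa}(v)\cap U}\Bigr).$$

By (11), its kernel consists of the $v$-balanced weights. The map $\lambda\mapsto\lambda[v]\cdot t_v$ vanishes on this kernel. There are therefore rational $s_v(C)$ and $K_{vu}$ with

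$$\lambda[v]\cdot t_v=\sum_C\lambda(v,C)s_v(C)+\sum_uK_{vu}(\lambda[u]\cdot t_u).$$

Taking unit vectors for $\lambda$ gives (7). Before moving to the next vertex, multiply $t_v$, $s_v$ and the $K_{vu}$ by a common denominator. This preserves (11) and produces a drift.

Suppose (8) had a solution. For $v\in U$, each difference $r$ in (4) would lie in $Z_v$ and satisfy $r\cdot t_v=0$. By (11) it would lie in $N_v$. For $v\notin U$ the differences are zero. The oID test would then pass, so the drift is a witness. ∎

**Proof of Lemma 8.** It suffices to take $d_v=1$, since the drift can be zero in further coordinates.

Suppose (6) has no admissible solution for $D$. No variable of $U$ is ever set, so $U_D\subseteq Y^*$ and $U_D\subseteq S_i$ for all $i\in I_D$. Apply the fact quoted at the start of this appendix and clear denominators. We obtain integers $M$, $b$ and $s_v(C)$ such that

$$\sum_{v\in U_D}s_v(\langle v\rangle_i)\equiv b\ \ (i\in I_D),\qquad\sum_{v\in U_D}s_v(\langle v\rangle_{Y^*})\not\equiv b\pmod M. \tag{12}$$

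Put $s_v=0$ outside $U_D$. For each $u\in U_D\setminus\mathrm{fa}(D)$, choose one child $v\in U_D$ and put $K_{vu}=1$. Let all other $K_{vu}$ be zero. Since the scales are private, (7) defines the values $t_v(\ell_i(v))$ recursively, without conflict between studies. Put the unused values equal to zero.

The sum

$$\theta(n):=\sum_{v\in U_D}e_v(n)=\sum_{v\in U\cap\mathrm{fa}(D)}n_v$$

depends only on the coordinates in $\mathrm{fa}(D)$. If $n$ solves (8), then (7) and (12) give

$$\theta(n)=\sum_i\lambda_i^D\theta(t_i)\equiv b\pmod M.$$

On the other hand, let $v\in U_D$ lie in $D'\in\mathcal D^*$. By (C3), $\langle v\rangle_i=\langle v\rangle_{D'}=\langle v\rangle_{Y^*}$ for all $i\in I_{D'}$. Since $e_v$ involves only coordinates in $\mathrm{fa}(D')$,

$$e_v(n)=\sum_i\lambda_i^{D'}e_v(t_i)=s_v(\langle v\rangle_{Y^*}).$$

Summing over $U_D$ contradicts (12). So the drift is a witness. ∎

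**Proof of Theorem 2.** Sufficiency follows from Lemmas 2 and 3, and necessity from Lemmas 6 and 8.

Each closure is found by at most $|V|$ shrinking steps of the kinds in (C1). For each district, (6) and the normalization form a system with coefficients in $\{0,1\}$, at most $k$ unknowns, and at most $1+(k+1)|V|$ nontrivial equations. Integer solvability of linear equations is decidable in polynomial time (Schrijver, 1986, Chapter 5).

For increasing changes of scale, sufficiency is Lemma 4. Necessity holds because translations are increasing diffeomorphisms. ∎

## Appendix C: Examples

**The biomarker graph.** In Section 1.1, $Y^*=\{W_1,\dots,W_m,Y\}$ and all its districts are singletons. The closure $\langle W_j\rangle_i$ is $\{W_j\}$ if $j\in J_i$, and $\{X_j,W_j\}$ otherwise. In the target it is $\{W_j\}$.

The district $\{Y\}$ is intrinsic in every study, and for it condition (6) is exactly (1). The district $\{W_j\}$ needs only one study that randomizes $X_j$, which (1) guarantees.

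For the formula in Section 3.2, use the observational study as the reference. Shift $W_2$ in trial 1 until the two distributions of $(X_2,W_2)$ agree. Then choose $\delta_1$ so that

$$p_1(y\mid w_1+\delta_1,w_2)=p_{\rm obs}(y\mid w_1,w_2).$$

Treat trial 2 symmetrically. This gives an alignment, so any such $\delta_1,\delta_2$ may be used.

**The surgery graph.** The example of Lee and Shpitser (2020) has edges $X_1\to W\to Y$, $X_2\to H\to Y$, $X_1\leftrightarrow X_2$, $X_1\leftrightarrow W$, $H\leftrightarrow Y$ and $X_2\leftrightarrow Y$. Here $W$ is walking ability and $H$ (their $U$) measures heart health. Trial $j$ randomizes $X_j$ and records the rest, and the target is $p(Y(x_1,x_2))$.

The district $\{W\}$ is intrinsic only in trial 1, and $\{H,Y\}$ only in trial 2. Since $\langle H\rangle_2=\{H\}=\langle H\rangle_{Y^*}$, the target stays identified if the trials measure $H$ on different scales. Since $\langle W\rangle_2=\{X_1,W\}\ne\langle W\rangle_{Y^*}$, it is not identified if they measure $W$ on different scales. Both designs are simple, so these conclusions hold for offsets and for increasing changes of scale.
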